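# The Optimal Deletion Capacity of Decentralized Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Differentially private (DP) training certifies unlearning with no further computation. Lamri and Maniatakos study this certifier in decentralized networks, where each deletion request belongs to one client, and conclude that its noise grows linearly with the request size $m$. We determine the best possible behavior up to logarithmic factors. With $N\ge\tilde\Omega(\varepsilon^{-2})$ clients, $s$ samples per client and $n=Ns$, the optimal excess risk for well-conditioned strongly convex losses in dimension $d$ is

$$\frac1n+\min\Big\{1,\frac{d\,\Delta^2}{\varepsilon^2n^2}\Big\},\qquad 
\Delta^2=\min\Big\{m^2,\ s,\ m\cdot\max\Big\{1,\sqrt{\tfrac sd},\big(\tfrac{m}{\varepsilon^2N^2}\big)^{1/3}\Big\}\Big\}.$$

Our main result is the lower bound, whose $m^{4/3}$ phase comes from fingerprinting along a random tree. A matching protocol shows that single-client requests allow up to the square of the capacity given by group privacy.

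## 1. Introduction

Certified unlearning asks that a model be indistinguishable from one produced without the deleted data. DP training meets this requirement in advance, so it is the standard baseline. Its quality is measured by its *deletion capacity* [2], the largest request it can certify at a given accuracy. Huang and Canonne [3] showed that when a request may contain any $m$ points, group privacy is optimal and the capacity is $\tilde\Theta(\varepsilon n/\sqrt d)$.

Lamri and Maniatakos [1] formulate certification through the views of the clients in a network. Their Theorem 3.5 gives capacity $\tilde\Omega(\varepsilon\sqrt{N/d})$ for decentralized DP (DDP). Their Section 5.5 argues that group privacy prevents DDP from benefiting from large local datasets.

Their definition has a feature that the centralized one lacks: *the forget set lies inside one client*. The lower bound of [3] relies on replicating points $m$ times. Under i.i.d. sampling the replicas scatter across clients, and no single request covers them. We therefore ask how far Theorem 3.5 can be improved by any DP protocol.

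Our **contributions** are as follows.

- *Lower bound.* We identify two obstructions lying strictly between item-level and user-level privacy. They give the terms $m\sqrt{s/d}$ and $m^{4/3}/(\varepsilon N)^{2/3}$, and they hold with unlimited communication and computation.
- *Algorithm.* We match the bound in every phase, without a trusted party. The protocol is not computationally efficient.
- *Capacity.* For convex Lipschitz losses at constant accuracy, DDP certifies a whole client if $d\ll\varepsilon^2N^2s$. For $\varepsilon^2N^2s\ll d\ll\varepsilon^2n^2$, its capacity is
$$\tilde\Theta\Big(\min\Big\{\frac{\varepsilon^2n^2}{d},\ \frac{\varepsilon^2N^2s^{3/2}}{d^{3/4}}\Big\}\Big).\tag{1}$$

## 2. Related Work

**Private Decentralized Learning.** View-based privacy is due to Cyffers and Bellet [5]. The endpoints of our rate are known: $m=1$ is item-level DP, and $m=s$ is user-level DP [6, 7]. Ghazi et al. [8] obtain a general square-root saving over group privacy for an entire user. Imola et al. [9] define privacy for partial changes to a user's data, which includes our neighbor relation. They give mechanisms for linear and item-wise queries, whereas we determine the minimax risk.

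**Certified Unlearning.** The closest result is [3]. Regehr et al. [4] find the near-optimal risk of unlearners that hold the full dataset and act after the request. We certify the training transcript itself.

**Techniques.** The lower bound builds on fingerprinting [13] in its score form [14]. Its $m^{4/3}$ phase is a cost of not knowing the covariance. Dagan et al. [11] and Gaucher et al. [12] study such costs for item-level Gaussian estimation. The upper bound uses propose-test-release [16], Lipschitz extensions [15], sample compression [22], and the empirically shaped noise of Brown et al. [10].

## 3. Problem Statement

There are $N$ clients on a complete graph with private channels. Client $u$ holds a dataset $D_u$ of $s$ points ($n_u$ in [1]), and $n=Ns$. Accuracy is measured on i.i.d. data from an unknown $\mathcal P$, by the expected excess of $\mathcal L(\theta)=\mathbb E_{z\sim\mathcal P}\,\ell(\theta;z)$ over its minimum on $\Theta$.

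**Decentralized Formulation.** The view $O_v$ consists of the messages that client $v$ sends or receives, including the trained model. We write $\approx_{\varepsilon,\delta}$ for two-sided $(\varepsilon,\delta)$-indistinguishability.

**Definition 3.1.** A training protocol $\mathcal A$ is *$m$-certified* if there is a certifier $\mathcal C$ such that
$$O_v(\mathcal A(D))\approx_{\varepsilon,\delta}O_v(\mathcal C(D\setminus D_f))$$
for all datasets $D$, all $v\ne u$, and all $D_f\subseteq D_u$ with $|D_f|\le m$.

This is Definition 3.3 of [1] with $\mathcal U(D_f,\mathcal A(D))=\mathcal A(D)$, the choice made in Theorem 3.5 there.

**Definition 3.2.** The *DDP capacity* of a class of losses at tolerance $\gamma$ is the largest $m\le s$ such that every loss in the class has an $m$-certified protocol with excess risk at most $\gamma$ for all $\mathcal P$.

Two datasets are *adjacent* if they differ in at most $m$ positions, all in one client. We write $\mathrm{dist}$ for the associated path metric.

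## 4. Algorithm Design

### 4.1 Motivation

The core task is to average gradients in the unit ball. Changing $m$ of them can move a client's sum by $2m$. The sum moves much less if the client resembles its peers both before and after the change. We use the peers as a reference, and replace the sum by a map that has this smaller sensitivity on all inputs.

### 4.2 Mathematical Foundation: Matching a Reference

For a large constant $C_1$, set $\Lambda=10\log(n/\delta)$, $k=\lceil4\log(1/\delta)/\varepsilon\rceil$, and
$$a=\max\Big\{\sqrt{8\Lambda},\ \sqrt{s/d},\ \big(C_1k^2m\sqrt\Lambda/N^2\big)^{1/3}\Big\},\qquad\sigma^2=C_1k^2m\sqrt\Lambda/a.$$

Inputs are rounded to a finite $1/n$-net $\Gamma$ of the unit ball that contains $0$. A *batch* is a tuple $A=(z_1,\dots,z_s)\in\Gamma^s$. Put
$$S(A)=\sum_iz_i,\quad G(A)=a^2I+\sum_iz_iz_i^\top,\quad F(A)=(S(A),G(A)),\quad\phi(z)=(z,zz^\top).$$
A batch $V$ defines a Hilbert norm on pairs of a vector and a symmetric matrix:
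$$\|(y,B)\|_V^2=\tfrac{a^2}2\|G(V)^{-1/2}y\|^2+\tfrac{a^4}2\|G(V)^{-1/2}BG(V)^{-1/2}\|_F^2 .$$

**Definition 4.1.** The batch $A$ *matches* a pair of batches $(V,W)$ if:

- **(M1)** $|\langle\phi(z),F(A)-F(W)\rangle_V|\le5a\sqrt\Lambda$ for all $z\in W$.
- **(M2)** For all $h$ and all $I\subseteq[s]$,
$$\sum_{i\in I}\langle\phi(z_i),h\rangle_V\le|I|\max_{z\in W}\langle\phi(z),h\rangle_V+12\sqrt{\Lambda|I|}\,\|h\|_V.$$

An array $X=(X_1,\dots,X_N)$ of batches is *balanced* if $G(X_u)\preceq3G(X_v)$ for all $u,v$, and $X_u$ matches $(X_v,X_w)$ whenever $u,w\neq v$. The set $\mathcal B$ of balanced arrays contains the zero array.

**Lemma 4.2.** An i.i.d. array is balanced with probability at least $1-\delta$.

**Lemma 4.3.** For each $(V,W)$ there is a map $f_{V,W}$ on $\Gamma^s$ that equals $F$ on the batches matching $(V,W)$ and satisfies
$$\|f_{V,W}(A)-f_{V,W}(A')\|_V^2\le250\,a\sqrt\Lambda\;d_{\rm Ham}(A,A')\quad\text{for all }A,A'.$$

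### 4.3 Decentralized Realization

**Algorithm 1 (mean of an array $X$).**

1. If $\mathrm{dist}(X,\mathcal B)+\mathrm{Lap}(2/\varepsilon)>k$, return $0$.
2. Let $\tilde X$ be a nearest balanced array, and let $U=\{u:\tilde X_u=X_u\}$.
3. Let $(\bar S,\bar G)$ be the average, over ordered pairs of distinct $v,w\in U$, of
$$F_{v,w}(X)=F(X_v)+\sum_{u\ne v}f_{X_v,X_w}(X_u).$$
4. Draw from $\mathcal N(\bar S,\sigma^2\bar G/N)$, divide by $n$, project to the unit ball, and round to $\Gamma$.

If a step is undefined, the algorithm returns $0$. Training is projected gradient descent with a fresh group of clients in each round. Each mean is evaluated by secure multiparty computation.

## 5. Theoretical Analysis

### 5.1 Assumptions and Setup

The domain $\Theta$ is closed and convex, with diameter at most $2$. The *convex class* consists of differentiable convex losses with gradient norm at most $2$ on $\Theta$. In the *strongly convex class*, the losses are also $1$-strongly convex and $\kappa$-smooth on $\mathbb R^d$, for a fixed $\kappa$.

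For a sufficiently large constant $C_0$, we assume
$$1\le m\le s,\qquad0<\varepsilon\le1,\qquad0<\delta\le n^{-C_0},\qquad\varepsilon^2N\ge C_0\log^3(1/\delta).$$
Tildes hide powers of $\log(1/\delta)$, and $\ll$ means smaller by a sufficiently large such power. Let $\Psi=d\Delta^2/(\varepsilon n)^2$, with $\Delta$ as in the abstract.

### 5.2 Lower Bound on Views

**Theorem 5.1.** There are absolute constants $c,C>0$ such that the following holds. Let $\ell(\theta;z)=\frac12\|\theta-z\|^2$, with $\theta$ and $z$ in the unit ball. Every $m$-certified protocol has, for some $\mathcal P$, excess risk at least
$$\frac cn+c\min\Big\{1,\frac{\Psi}{\log^Cn}\Big\}.$$

*Proof sketch.* If a point occurs about $x$ times per client, its count fluctuates by $\sqrt x$. One request can therefore resample $m/\sqrt x$ counts, and each count needs noise of variance $m\sqrt x/\varepsilon^2$. Taking $x=s/d$ gives the term $m\sqrt{s/d}$.

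At $x=(m/\varepsilon^2N^2)^{2/3}$, this noise is as large as the total count $Nx$. The protocol then cannot identify the directions that need it. We make this rigorous with data clustered at every scale: an accurate model must correlate with many clusters, while a private one correlates with only $\tilde O(s/x)$. The full proof is in Appendix B.

### 5.3 Utility

**Theorem 5.2.** Every loss in the strongly convex class has an $m$-certified protocol with excess risk $\tilde O(1/n+\min\{1,\Psi\})$. In the convex class, any fixed tolerance $\gamma>0$ is attained when $1/n+\Psi\ll1$, with constants (including $C_0$) depending on $\gamma$.

*Proof sketch.* Lemma 4.3 controls both the mean and the covariance of the Gaussian in Algorithm 1. The three entries of $a$ respectively ensure concentration, bound the total noise, and keep the covariance stable. The full proof is in Appendix C.

### 5.4 Deletion Capacity

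**Corollary 5.3.** Let $1/n\ll\gamma\le c/2$ and $Q=\gamma\varepsilon^2n^2/d$. The DDP capacity of the strongly convex class is $s$ if $Q\gg s$. If $1\ll Q\ll s$, it is
$$\tilde\Theta\Big(\max\Big\{\sqrt Q,\ \min\big\{Q,\ Q\sqrt{d/s},\ Q^{3/4}\sqrt{\varepsilon N}\big\}\Big\}\Big).$$
For fixed $\gamma$ the same holds for the convex class, and the formula reduces to (1).

*Proof.* The loss in Theorem 5.1 belongs to both classes. By the two theorems, it suffices to solve $\Delta^2\le Q$ for $m$, up to logarithmic factors in $Q$. For fixed $\gamma$, the condition $Q\ll s$ forces $d\ge s$, which gives (1). ∎

### 5.5 Comparison with DDP Baselines

The table shows capacities for the convex class at fixed tolerance, when $\varepsilon^2N^2s\ll d\ll\varepsilon^2n^2$.

| Certifier | Deletion capacity |
|---|---|
| Token SGD as analyzed in [1] | $\tilde\Omega(\varepsilon\sqrt{N/d})$ |
| User-level DP [6, 7] | does not reach the tolerance |
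| Group privacy [3] | $\tilde\Theta(\varepsilon n/\sqrt d)$ |
| Best possible (Corollary 5.3) | $\tilde\Theta\big(\frac{\varepsilon^2n^2}{d}\min\{1,(d/s^2)^{1/4}\}\big)$ |

For example, take $\varepsilon=1$, $N=s^{1/8}$ and $d=s^{3/2}$. The bound of [1] is below one, group privacy gives $s^{3/8}$, and the optimum is $s^{5/8}$.

**Interpretation.** The proof of Theorem 5.1 uses only that a certified view contains the trained model. It therefore also limits the trained model of any active unlearning scheme whose certificate covers what the clients saw during training.

## 6. Conclusion and Future Work

We determined how much unlearning DP provides when a request belongs to one client. The bounds are tight up to logarithmic factors in all of $m,s,N,d$ and $\varepsilon$. The upper bound assumes i.i.d. clients and a single honest-but-curious observer, and it uses exponential time and communication. Efficient protocols, the dependence on $\kappa$, and the convex class at vanishing tolerance are left open.

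## Appendix A. Tools

**Extension [18].** A Lipschitz map from a subset of a Euclidean space into a Euclidean space extends to the whole space with the same constant.

**Matrix series [19].** For symmetric $r\times r$ matrices with $\|\sum B_i^2\|\le v$ and independent uniform signs, $\Pr[\|\sum\pm B_i\|\ge t]\le2re^{-t^2/2v}$.

**Perceptron [20].** Suppose finitely many vectors of norm at most $2$ have inner product at least $g>0$ with a unit vector. Then some sum of at most $4/g^2$ of them, with repetition, has positive inner product with all of them.

**Rényi conversion [21].** If the Rényi divergence $D_{k+1}$ is at most $\rho$ in both directions, the two laws are $(\rho+\log(1/\delta)/k,\delta)$-indistinguishable.

**Secure computation [17].** Three or more parties with private channels can evaluate any function of finite inputs and finitely many hidden random bits. Each single honest-but-curious party's view can be simulated exactly from its input and the output.

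**Chernoff bound.** A binomial variable $b$ satisfies $\Pr[b\ge t]\le2^{-t}$ for $t\ge6\,\mathbb Eb$.

## Appendix B. Proof of Theorem 5.1

Let $M(D)$ be the trained model. Deleting the differing points from two adjacent datasets leaves the same data. Comparing both with the certifier gives
$$M(D)\approx_{2\varepsilon,4\delta}M(D')\quad\text{for adjacent }D,D'.\tag{2}$$
Let $R=\sup_{\mathcal P}\mathbb E\|M(D)-\mathbb E_{\mathcal P}z\|^2$, which is twice the worst excess risk. The bound $R=\Omega(1/n)$ holds without privacy.

In this appendix tildes hide powers of $\log n$, and $\lambda=C_3\log n$. All index sets have size at most $n^{C_2}$ for an absolute constant $C_2$. We choose $C_3$, and then $C_0$, large in terms of $C_2$.

### B.1 Resampling Counts

**Lemma B.1.** Let $D,D'$ and $Y\in\mathbb R^K$ be jointly distributed, with $\mathbb E[Y\mid D']=0$. Suppose $D,D'$ are adjacent except with probability $\beta$. For any $\psi$ with values in $[-1,1]^K$,
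$$\mathbb E\langle\psi(M(D)),Y\rangle\le7\varepsilon\sqrt{\mathbb E\langle\psi(M(D')),Y\rangle^2}+(8\delta+2\sqrt\beta)\sqrt{\mathbb E\|Y\|_1^2}.$$

*Proof.* Fix $D,D',Y$ and put $f=\langle\psi(\cdot),Y\rangle$, so that $|f|\le\|Y\|_1$. For adjacent datasets, apply (2) to the positive and negative parts of $f$:
$$\mathbb Ef(M(D))-\mathbb Ef(M(D'))\le(e^{2\varepsilon}-1)\,\mathbb E|f(M(D'))|+8\delta\|Y\|_1.$$
For other pairs the difference is at most $2\|Y\|_1$. On averaging, $f(M(D'))$ has mean zero. Cauchy–Schwarz finishes the proof. ∎

Now consider distributions of the following form. A sample falls in bin $j\in[K]$ with probability $P_j$, or in no bin. In bin $j$ it draws a bit $b\sim\mathrm{Ber}(q_j)$, and then a point from a law depending on $(j,b)$. Let $Y_j$ be the sum of $(b-q_j)/\sqrt{q_j(1-q_j)}$ over all samples in bin $j$.

**Lemma B.2.** Let $m\ge\lambda$ and $x\ge1$. Suppose that $sP_j\le x$ for all $j$, and also that $sP_j\ge x/2$ if $x>1$. For any $\psi=\psi(M(D))\in[-1,1]^K$,
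$$\mathbb E\langle\psi,Y\rangle\le\tilde O(\varepsilon N)\sqrt{\frac{sx\;\mathbb E\|\psi\|^2}{\min\{s,m\sqrt x,m^2\}}}+\frac1n .$$

*Proof.* **Step 1: Cells.** Split each client's positions into chunks $I$, and split the bins into $g$ groups $J$.

- If $x>1$, let $x'=\min\{x,m^2/\lambda^2\}\ge1$. Use at most $2x/x'$ chunks of size at most $2sx'/x$, and groups of at most $m/(\lambda\sqrt{x'})$ bins. Since $K\le2s/x$, we can take $g=\tilde O(1+s\sqrt{x'}/(xm))$.
- If $x=1$, let $x'=1$ and use one chunk. Form $g=O(1+s/m)$ groups, each with $s\sum_{j\in J}P_j\le m/6$.

Then $Y=\sum Y^{I,J}$, where $Y^{I,J}$ keeps only the positions in $I$ and the bins in $J$.

**Step 2: Coupling.** Fix a cell $(I,J)$ and draw $D'$ together with its bins and bits. For $j\in J$, let $c_j$ be the number of positions of $I$ in bin $j$, and let $b_j'$ be the number of these with bit one.

Draw fresh $b_j\sim\mathrm{Bin}(c_j,q_j)$. Flip $|b_j-b'_j|$ uniformly chosen bits of the appropriate value so that the count becomes $b_j$, and redraw the corresponding points. By exchangeability, the resulting $D$ has the same law as $D'$. Given $D'$ and its labels, the coordinates of $Y^{I,J}(D)$ are independent and centered, with variances $c_j$.

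We have $\mathbb Ec_j\le2x'$. By the Chernoff and Hoeffding bounds, outside probability $O(Ke^{-\lambda/2})$ every $j\in J$ satisfies
$$c_j\le\lambda x',\qquad|b_j-b_j'|\le\sqrt{\lambda c_j}\le\lambda\sqrt{x'},$$
and, when $x=1$, also $\sum_{j\in J}c_j\le m$. In both cases at most $m$ points change.

**Step 3: Summation.** Lemma B.1 bounds the cell's contribution by $7\varepsilon(\lambda x'\,\mathbb E\sum_{j\in J}\psi_j^2)^{1/2}$, plus an error of $n^{O(C_2)}(\delta+e^{-\lambda/4})$. These errors sum to at most $1/n$. By Cauchy–Schwarz over the groups, the main terms sum to
$$\tilde O(\varepsilon N)\sqrt{(x^2g/x')\,\mathbb E\|\psi\|^2}.$$
Finally, $x\le2s$ gives $x^2g/x'=\tilde O(x+s\sqrt x/m+sx/m^2)$. ∎

### B.2 Two Flat Priors

Define
$$\Psi_1=\frac{dm}{(\varepsilon n)^2},\qquad\Psi_2=\frac{d\min\{m^2,s,m\sqrt{s/d}\}}{(\varepsilon n)^2}.$$

**Proposition B.3.** We have $R=\Omega(\min\{1,\Psi_1\})$. If $d\le s$ and $m\ge\lambda$, then also $R=\tilde\Omega(\min\{1/d,\Psi_2\})$.

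*Proof.* **Step 1: Score identity.** Draw $\vartheta_1,\dots,\vartheta_d$ independently with density $2\cos^2(\pi\vartheta)$ on $[-\frac12,\frac12]$. This density has Fisher information $4\pi^2$. In both models below, the data contain independent signs with means $\vartheta_j$. Let $Y_j$ be the sum of the standardized signs for coordinate $j$, so that the score in $\vartheta_j$ is $Y_j/\sqrt{1-\vartheta_j^2}$.

For an estimate $\hat\vartheta\in[-\frac12,\frac12]^d$, put $\psi_j=(\hat\vartheta_j-\vartheta_j)/\big(2\sqrt{1-\vartheta_j^2}\big)$. Then $|\psi_j|\le|\hat\vartheta_j-\vartheta_j|\le 1$ and $2\,\mathbb E[\psi_jY_j\mid\vartheta]=\partial_j\mathbb E[\hat\vartheta_j\mid\vartheta]$. Integration by parts and Cauchy–Schwarz give
$$2\,\mathbb E\langle\psi,Y\rangle\ge d-2\pi\sqrt{d\,\mathbb E\|\hat\vartheta-\vartheta\|^2}.$$
Hence either $\mathbb E\|\hat\vartheta-\vartheta\|^2\ge d/(16\pi^2)$, or $\mathbb E\langle\psi,Y\rangle\ge d/4$. We apply the lemmas conditionally on $\vartheta$ and then use Jensen's inequality.

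**Step 2: Dense signs.** Let $z\in\{\pm1/\sqrt d\}^d$ have independent signs, and let $\hat\vartheta$ be $\sqrt dM$ clipped to the cube. Its squared error is at most $dR$, so the first alternative gives $R=\Omega(1)$.

For the second, split the data into at most $2n/m$ single-client blocks of size at most $m$. Resample one block at a time. Lemma B.1 gives
$$d/4\le(2n/m)\big(7\varepsilon\sqrt{mdR}+8\delta d\sqrt m\big),$$
so $R=\Omega(\Psi_1)$.

**Step 3: Sparse signs.** Let $z=\pm e_j$ with $j$ uniform, and let $\hat\vartheta$ be $dM$ clipped. Its squared error is at most $d^2R$, so the first alternative gives $R=\Omega(1/d)$. In the second, Lemma B.2 with $x=s/d$ gives $R=\tilde\Omega(\Psi_2)$. ∎

### B.3 A Tree Prior

Define
$$x=\min\Big\{\Big(\frac m{\varepsilon^2N^2}\Big)^{2/3},\frac{\sqrt s}{\varepsilon N}\Big\},\qquad\Psi_3=\frac{dx^2}{s^2}=\frac{d\min\{m^{4/3}(\varepsilon N)^{-2/3},s\}}{(\varepsilon n)^2}.$$

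**Proposition B.4.** There is $H=\lambda^{O(1)}\ge\lambda$ such that, if $x\ge1$, $m\ge\lambda$ and $d\ge Hs/x$, then $R=\Omega(\min\{1,\Psi_3/H\})$.

*Proof.* **Step 1: Construction.** Take $K=\lceil s/x\rceil$ complete binary trees of depth $L=O(\log n)$, where $n^2(3/4)^L\le0.01$. Each root has mass $1/K$. Each internal node $\nu$, of mass $P_\nu$, draws an independent uniform angle $\omega_\nu\in[0,\pi/2]$. It passes a fraction $\sin^2\omega_\nu$ of its mass to the child $\nu1$ and the rest to $\nu0$.

Draw independent vectors $\xi_\nu\sim\mathcal N(0,I_d)$ for all nodes, and one more, $\xi_*$. Let $\eta=1/(4\sqrt{L+1})$, and let $r\le1/4$ be chosen later. The *atom* of a leaf is
$$\frac1{\sqrt d}\Big(r\xi_*+\eta\sum_{\nu\text{ on its path}}\xi_\nu\Big).$$
The distribution $\mathcal P$ picks a leaf according to its mass and returns the atom projected to the unit ball. An atom leaves the ball with probability at most $\Pr[\chi_d^2\ge8d]\le e^{-2d}$. Since $d\ge\lambda$, with probability at least $0.99$ no projection occurs.

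Let $e=M(D)/\|M(D)\|$, or a fixed unit vector if $M(D)=0$. Put $Z_\nu=\langle e,\xi_\nu\rangle$ and $t=\sqrt\lambda$. Call $\nu$ *exposed* if $Z_\nu>t$, and let $\mathcal E$ be the number of exposed nodes.

**Step 2: Privacy gives $\mathbb E\,\mathcal E=\tilde O(K)$.** Classify the internal nodes by depth and by scale $y\in\{1,2,4,\dots\}$. Scale $1$ means $sP_\nu\le1$, and scale $y>1$ means $y/2<sP_\nu\le y$. There are $O(\log^2n)$ classes, all with $y\le2x$. Fix a class $\mathcal V$. Whether $\nu\in\mathcal V$ depends only on the angles of the strict ancestors of $\nu$.

Let $\chi_\nu$ indicate that $\nu1$ is exposed. Treat the nodes of $\mathcal V$ as bins, with the choice of child as the bit. Fix all the $\xi$'s and all angles except $\omega_\nu$, and let $p(\omega_\nu)$ be the conditional mean of $\chi_\nu$. The score in $\omega_\nu$ is $2Y_\nu$, so $p'$ is the conditional mean of $2\chi_\nu Y_\nu$. Moreover,
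$$\frac2\pi\int_0^{\pi/2}p(\omega)\,d\omega=p(0)+\frac2\pi\int_0^{\pi/2}\Big(\frac\pi2-\omega\Big)p'(\omega)\,d\omega .$$
At $\omega_\nu=0$ no sample enters $\nu1$, so $\xi_{\nu1}$ is independent of $e$. The average of $p(0)$ over the $\xi$'s is therefore at most $e^{-\lambda/2}$.

Put $\psi_\nu=(1-2\omega_\nu/\pi)\chi_\nu$ and $\alpha=\mathbb E\sum_{\nu\in\mathcal V}\chi_\nu$. Summing over $\mathcal V$ gives
$$\alpha\le1+\pi\,\mathbb E\langle\psi,Y\rangle,\qquad\mathbb E\|\psi\|^2\le\alpha.$$
Apply Lemma B.2 at scale $y$, conditionally on all $\xi$'s and angles, and then apply Jensen's inequality. Since $\sqrt x\le m$,
$$\alpha\le2+\tilde O(1)\sqrt{\varepsilon^2N^2\,(x+s\sqrt x/m)\,\alpha}.$$
By the definition of $x$, both $\varepsilon^2N^2x$ and $\varepsilon^2N^2s\sqrt x/m$ are at most $s/x$. Hence $\alpha=\tilde O(K)$. The children $\nu0$ are symmetric, and there are $K$ roots. So $\mathbb E\,\mathcal E=\tilde O(K)$, uniformly in $r$.

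**Step 3: No leaf is exposed.** Since $\mathbb E[\sin^4\omega+\cos^4\omega]=3/4$, the $n$ samples reach distinct leaves with probability at least $0.99$. Condition on such paths.

For a given leaf $\nu$, replace its sample, if it has one, by $0$. The resulting dataset is adjacent to $D$ and independent of $\xi_\nu$. By (2), $\nu$ is exposed with probability at most $e^{2-\lambda/2}+4\delta$. By a union bound, no leaf is exposed with probability at least $0.98$.

**Step 4: Correlation is conserved along the tree.** For an internal node $\nu$, the Gaussian vector $\xi_\nu-\xi_{\nu0}-\xi_{\nu1}$ is uncorrelated with every atom. It is thus independent of the atoms, the paths and the coins of $M$, and hence of $e$. So $Z_\nu-Z_{\nu0}-Z_{\nu1}\sim\mathcal N(0,3)$. With probability at least $0.99$, all internal nodes satisfy $Z_\nu\le Z_{\nu0}+Z_{\nu1}+t$.

Let $\mathcal E_\nu$ count the exposed nodes in the subtree of $\nu$. On this event and that of Step 3, we claim that $Z_\nu\le t(1+2\mathcal E_\nu)$. This is immediate if $\nu$ is not exposed. If it is exposed, then it is internal, and by induction
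$$Z_\nu\le t\,(3+2\mathcal E_{\nu0}+2\mathcal E_{\nu1})=t(1+2\mathcal E_\nu).$$
Summing over the roots,
$$\sum_{\rm roots}Z_\nu\le t(K+2\mathcal E).\tag{3}$$

**Step 5: Accuracy forces correlation at the roots.** Suppose that $R\le c'r^2$ and $1/K\le c'r^2$, for a small absolute constant $c'$. When no projection occurs, the mean of $\mathcal P$ is $(r\xi_*+\eta\sum_\nu P_\nu\xi_\nu)/\sqrt d$. Its second term has expected squared norm $\eta^2\,\mathbb E\sum P_\nu^2\le1/K$.

By Markov's inequality and Gaussian concentration, with probability at least $0.9$,
$$\|M-r\xi_*/\sqrt d\|\le r/10\quad\text{and}\quad\|\xi_*\|\ge0.9\sqrt d.$$
Together these imply $\langle e,\xi_*\rangle\ge0.7\sqrt d$.

The vector $(\eta/r)\xi_*-\sum_{\rm roots}\xi_\nu$ is also uncorrelated with every atom, so its inner product with $e$ is $\mathcal N(0,\eta^2/r^2+K)$. Since $d\ge\lambda$ is large, with probability at least $0.85$,
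$$\sum_{\rm roots}Z_\nu\ge\frac{\eta\sqrt d}{2r}-10K.\tag{4}$$

**Step 6: Conclusion.** Inequalities (3) and (4) hold together with probability at least $1/2$. With Step 2, this forces $\sqrt d/r\le K\lambda^{C_4}$ for an absolute constant $C_4$.

Choose $r=\min\{1/4,\sqrt d/(2K\lambda^{C_4})\}$, which violates that bound. One of the two suppositions in Step 5 must then fail. We have $\sqrt\lambda\le\sqrt s\le K\le2s/x$ and $d\ge HK/2$, so $1/K\le c'r^2$ holds when $H$ is a large enough power of $\lambda$. Therefore $R>c'r^2$, which is the claimed bound. ∎

### B.4 Combining the Bounds

Put $y=s/d$. From the definitions,
$$\Psi=\max_i\Psi_i\le m\Psi_1,\qquad\Psi_2\le\sqrt y\,\Psi_1,\qquad\Psi_3\le\sqrt x\,\Psi_1 .$$
If $m\le H$ or $\max\{x,y\}\le H$, then $\Psi\le H\Psi_1$ and Proposition B.3 suffices. Assume that neither holds.

If $x\ge Hy$, then $x\ge\max\{1,y\}$, so $\Psi=\Psi_3$ and Proposition B.4 applies.

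Otherwise $x<Hy$, which forces $y>1$. Then $\Psi_3\le H\Psi_2$ and $\Psi_3=x^2/(y^2d)\le H^2/d$. We also have $\Psi_2\le H^2/d$:

- If the first entry in the definition of $x$ attains the minimum, then $\Psi_2\le\sqrt y\,x^{3/2}d/s^2\le H^2/d$.
- If the second does, then $\Psi_2\le\Psi_3$.

Thus $\Psi\le H^2\min\{1/d,\Psi_2\}$, and the second part of Proposition B.3 completes the proof. ∎

## Appendix C. Proofs for the Upper Bound

### C.1 Proof of Lemma 4.2

Swapping the $i$-th points of two i.i.d. batches, independently at random for each $i$, preserves their joint law. We condition on the unordered pairs and use only these swaps.

**Step 1: Covariances.** For batches $A=(z_i)$ and $V=(z_i')$, let $\Sigma=G(A)+G(V)$, which the swaps preserve. Put $y_i=\Sigma^{-1/2}z_i$, $y_i'=\Sigma^{-1/2}z'_i$ and $B_i=y_iy_i^\top-y_i'y_i'^\top$. Since $\|y_i\|^2,\|y_i'\|^2\le1/(2a^2)$,
$$\sum B_i^2\preceq a^{-2}\sum(y_iy_i^\top+y_i'y_i'^\top)\preceq a^{-2}I.$$
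The $B_i$ act on a space of dimension at most $2s$. So $\|\sum\pm B_i\|\le1/2$ outside probability $4se^{-a^2/8}\le4se^{-\Lambda}$. This gives $G(A)\preceq3G(V)$.

**Step 2: Condition (M1).** Fix $V$ and swap between $A$ and $W$. With $b=a^2z^\top G(V)^{-1}z'\in[-1,1]$, we have $\langle\phi(z),\phi(z')\rangle_V=(b+b^2)/2$, which is at most $|b|$ in absolute value.

For each of the $2s$ points $z$, the quantity in (M1) is a random signed sum. On the event of Step 1, its squared coefficients sum to at most
$$2a^4z^\top G(V)^{-1}\big(G(A)+G(W)\big)G(V)^{-1}z\le12a^2.$$
Hoeffding's inequality gives (M1) outside a further probability $4se^{-\Lambda}$.

**Step 3: Condition (M2).** The $2s$ feature vectors $\phi(z)$ have norm at most one. Consider closed halfspaces whose normal is a sum of $l$ differences of features and whose boundary contains a feature. There are at most $(2s)^{3l}$ of them.

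Each contains at least $8l\Lambda$ features of $A$ and none of $W$ with probability at most $2^{-8l\Lambda}$. Outside probability $e^{-\Lambda}$, this happens for no such halfspace and no $l\ge1$.

Let $h$ be a unit vector. Suppose $r$ features of $A$ have inner product with $h$ exceeding $\max_{z\in W}\langle\phi(z),h\rangle_V$ by at least $g>0$. Apply the perceptron bound to their differences with the features of $W$. This yields one of our halfspaces, with $l\le4/g^2$, that contains these $r$ features and none of $W$. Hence $r<32\Lambda/g^2$.

The $r$-th largest excess is therefore at most $\sqrt{32\Lambda/r}$. Summing over $r\le|I|$ gives (M2).

The case $u=w$ of Definition 4.1 is trivial. Over all other triples, the failure probability is $O(N^3se^{-\Lambda})\le\delta$. ∎

### C.2 Proof of Lemma 4.3

Let $A,A'$ match $(V,W)$ and differ on a set $I$ of $j$ positions. Put $h=F(A)-F(A')$. By (M1), $|\langle\phi(z),h\rangle_V|\le10a\sqrt\Lambda$ for all $z\in W$. Apply (M2) to $(A,h)$ and to $(A',-h)$:
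$$\|h\|_V^2=\sum_{i\in I}\langle\phi(z_i)-\phi(z_i'),h\rangle_V\le20ja\sqrt\Lambda+24\sqrt{\Lambda j}\,\|h\|_V.$$
Hence $\|h\|_V^2\le40ja\sqrt\Lambda+576\Lambda j\le250ja\sqrt\Lambda$.

One-hot encoding makes $\sqrt{d_{\rm Ham}}$ a Euclidean metric on $\Gamma^s$. Kirszbraun's theorem now supplies $f_{V,W}$. ∎

### C.3 Private Mean Estimation

**Proposition C.1.** If $N\ge k^2$, there is a mean estimator on the unit ball that is $(\varepsilon,\delta)$-private for adjacent inputs and has mean squared error $\tilde O(1/n+\Psi)$.

*Proof.* We first analyze Algorithm 1. Let $X,X'$ be adjacent, differing at client $u_0$.

**Step 1: The test.** The first line is $\varepsilon/2$-private. If $\mathrm{dist}(X,\mathcal B)>2k$, each input passes with probability at most $\delta$, and privacy follows. Otherwise both distances are at most $2k+1$. It then suffices to show that the two Gaussians are $(\varepsilon/2,\delta)$-indistinguishable.

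**Step 2: Sensitivity.** The set $U_0=(U\cap U')\setminus\{u_0\}$ omits at most $4k+2$ clients. Fix $v_0\in U_0$, and write $G_0=G(X_{v_0})$ and $\|\cdot\|_0=\|\cdot\|_{X_{v_0}}$. Since $\tilde X$ and $\tilde X'$ are balanced, every reference norm used on either input is within a factor $3$ of $\|\cdot\|_0$.

Put $\Delta_0^2=250ma\sqrt\Lambda$. Lemma 4.3 gives two facts.

- For $v,w\in U$, the value $F_{v,w}(X)$ is within $3(2k+1)\Delta_0$ of $F_{v,w}(\tilde X)=\sum_uF(\tilde X_u)$. The same holds for $X'$.
- For $v,w\in U_0$, we have $\|F_{v,w}(X)-F_{v,w}(X')\|_0\le3\Delta_0$.

So all the averaged values, on both inputs, lie in a set of diameter $O(k\Delta_0)$. Pairs from $U_0$ form a $1-O(k/N)$ fraction of each average. Therefore
$$\|(\bar S,\bar G)-(\bar S',\bar G')\|_0\le3\Delta_0+O(k^2/N)\Delta_0=O(\Delta_0).$$

**Step 3: The Gaussians.** By the choice of parameters, both $\Delta_0/(a\sigma)$ and $\Delta_0/(a^2N)$ are at most $\sqrt{250/C_1}/k$. Since $\sum_uG(\tilde X_u)\succeq NG_0/3$, the first fact in Step 2 gives $\bar G/N\succeq G_0/4$ for large $C_1$. The same holds for $\bar G'$.

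Whiten by either Gaussian. The two laws become $\mathcal N(y,I+E)$ and $\mathcal N(0,I)$, where
$$\|y\|=O\Big(\frac{\Delta_0}{a\sigma}\Big)\le\frac1{2k},\qquad\|E\|_F=O\Big(\frac{\Delta_0}{a^2N}\Big)\le\frac1{2k}.$$
A Gaussian integral gives
$$D_{k+1}=\frac{k+1}2\,y^\top(I-kE)^{-1}y-\frac{\log\det(I-kE)+k\log\det(I+E)}{2k}.$$
Using $\log(1+b)\ge b-b^2$ for $|b|\le\frac12$, we obtain
$$D_{k+1}\le(k+1)\big(\|y\|^2+\tfrac12\|E\|_F^2\big)\le1/k\le\varepsilon/4.$$
Rényi conversion completes the privacy proof.

**Step 4: Accuracy.** Outside probability $2\delta$, an i.i.d. array is balanced and passes the test. In that case $(\bar S,\bar G)=\sum_uF(X_u)$. The noise contributes at most
$$\sigma^2(a^2d+s)/n^2\le2\sigma^2a^2d/n^2=\tilde O\big(dma/(\varepsilon n)^2\big).$$
Sampling, rounding and failure contribute $O(1/n)$. This gives the third entry of $\Delta^2$.

**Step 5: The other entries.** The ordinary Gaussian mechanism gives the entry $m^2$.

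The entry $s$ is the user-level rate of [7], and it also follows from the argument above. Drop $G$, and redefine matching as $\|S(A)-S(W)\|\le4\sqrt{s\Lambda}$. By McDiarmid's inequality, this holds for i.i.d. batches outside probability $e^{-\Lambda}$. Let $f_{V,W}(A)$ be the projection of $S(A)$ onto that ball around $S(W)$. Step 2 then gives Euclidean sensitivity $O(\sqrt{s\Lambda})$, and isotropic noise suffices.

Use whichever of the three estimators has the smallest bound. ∎

### C.4 Proof of Theorem 5.2

**Step 1: Protocol and certificate.** Each client pads its data to $s$ points with a fixed point and shuffles them. Split the clients into $T$ groups of size $\lfloor N/T\rfloor$. For the values of $T$ below, our assumption on $N$ makes each group large enough for Proposition C.1, and $1/n+\Psi$ grows by at most $T^{O(1)}$.

In round $t$, apply that proposition with $\delta/5$ to the vectors $\nabla\ell(\theta_t;z)/2$ of the next group. Double the output to obtain $g_t$. With inputs and outputs rounded to $\Gamma$, the estimator is a finite table of probabilities. Approximate it by dyadic probabilities within total variation $\delta/5$, and evaluate it securely. The final model is broadcast.

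The certifier runs the same protocol on $D\setminus D_f$. The shuffles can be coupled so that the two padded datasets are adjacent. Each client's data enter at most one round, so the two sequences $(g_t)$ are $(\varepsilon,\delta)$-indistinguishable. The view of any $v\ne u$ can be simulated from this sequence and the unchanged $D_v$. The protocol is therefore $m$-certified.

**Step 2: Strongly convex losses.** Let $e_t=g_t-\nabla\mathcal L(\theta_t)$. Each round uses fresh data, so $\zeta^2:=\max_t\mathbb E\|e_t\|^2=\tilde O(1/n+\Psi)$.

Take $\theta_{t+1}=\Pi_\Theta(\theta_t-g_t/\kappa)$ and $T=\lceil\kappa\log n\rceil+1$. Contraction of the exact gradient step gives
$$\|\theta_{t+1}-\theta^*\|\le(1-1/\kappa)\|\theta_t-\theta^*\|+\|e_t\|/\kappa .$$
So $\theta_{T-1}$ and $\theta_T$ are within $2/n+\zeta$ of $\theta^*$ in root mean square. Smoothness, convexity and optimality of the projection give
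$$\mathcal L(\theta_T)-\mathcal L(\theta^*)\le\tfrac\kappa2\|\theta_{T-1}-\theta^*\|^2+\langle e_{T-1},\theta^*-\theta_T\rangle .$$
The right side has expectation $O(\kappa(\zeta+1/n)^2)$. The excess risk is also always at most $4$, which proves the first claim.

**Step 3: Convex losses.** With step size $1/\sqrt T$, the averaged iterate of projected gradient descent has excess risk at most $4/\sqrt T+2\zeta$. Taking $T=\lceil64/\gamma^2\rceil$ proves the second claim. ∎
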